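\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{times}
\usepackage{amsthm,amsmath,amssymb}

\DeclareRobustCommand{\stirling}{\genfrac\{\}{0pt}{}}
\newcommand{\minpot}{\textsc{Min Potential}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\state}{\mathbf{s}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{Minimizing Rosenthal's Potential with Strategies of Bounded Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In congestion games whose latencies are polynomials of degree at most $d$ with non-negative coefficients, the approximation threshold for minimizing Rosenthal's potential is known to be a weighted sum $\Lambda_d$ of Stirling numbers. We show that this barrier is due to very large strategies. Suppose that strategies are listed explicitly and contain at most $k$ resources, and let $\tau$ be the largest integer with $\tau!\le k$. For every $\epsilon\in(0,1)$ there is a constant $C$, independent of $d$ and $k$, such that a randomized algorithm attains $1+\epsilon$ times the sum of the first $\tau+C$ terms of $\Lambda_d$. Attaining $1-\epsilon$ times the sum of the first $\tau-C$ terms is NP-hard whenever this factor is at least one, even for symmetric games. Hence, if NP $\ne$ RP and $d\to\infty$, the best factor passes from $o(\Lambda_d)$ to $(1-o(1))\Lambda_d$ at $k=e^{(1\pm o(1))d}$. We also give deterministic algorithms with a factor strictly below $\Lambda_d$ for all $d,k\ge1$, and with factor $(2^d+1)/2$ for $k=2$.
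\end{abstract}

\section{Introduction}

In a congestion game, each player selects a set of resources and pays, on each of them, a latency determined by the number of its users. Rosenthal \cite{Ros} showed that the pure Nash equilibria of such a game are the local minima of a potential function. The problem of finding a global minimum of this function is called \minpot. With non-decreasing latencies, it is solvable in polynomial time for symmetric network games \cite{FPT} and for wider classes with a suitable polyhedral structure \cite{KS}.

Bil\`o, Fanelli, Gourv\`es, Tsoufis and Vinci \cite{BFGTV} classified the problem by the \emph{size} of the game, that is, the largest number of resources in a strategy. For non-decreasing latencies, NP-hardness starts at size two in general games and at size three in symmetric ones. Their main result, which builds on work of Paccagnan and Gairing \cite{PG}, concerns polynomial latencies of maximum degree $d\ge1$ with non-negative coefficients. It states that \minpot\ has a $(\Lambda_d+\epsilon)$-approximation, where
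\begin{equation}\label{eq:Lambda}
\Lambda_d=\sum_{j=1}^{d}\frac{j+2}{j+1}\stirling{d}{j}=\sum_{j=1}^{d+1}\frac1j\stirling{d+1}{j},
\end{equation}
and that every factor below $\Lambda_d$ is NP-hard. This number grows as $\Theta(d/\ln d)^d$, and the guarantee is the same for games of size two as for games of arbitrary size. We ask how the best factor depends on the degree and the size together.

\paragraph*{Our contribution.}
Throughout, latencies are polynomials as above, strategies are listed explicitly, and the size is at most $k$. Define
\[
\tau=\tau(k):=\max\{t\in\mathbb N: t!\le k\},\qquad
\Lambda_{d,t}:=\sum_{j=1}^{t}\frac1j\stirling{d+1}{j}.
\]
Our main result is that the sum \eqref{eq:Lambda} has to be cut after about $\tau$ terms. For every $\epsilon\in(0,1)$ there is a constant $C$, depending on $\epsilon$ only, such that the following holds for all $d$ and $k$.
\begin{itemize}
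\item There is a randomized $(1+\epsilon)\Lambda_{d,\tau+C}$-approximation algorithm (Theorem~\ref{thm:upper}).
\item The factor $(1-\epsilon)\Lambda_{d,\tau-C}$ is NP-hard whenever it is at least one. This holds even for symmetric games in which every latency is $x^d$ (Theorem~\ref{thm:lower}).
\end{itemize}
For each fixed size, the factor is therefore only singly exponential in $d$. For example, it is $O(8^d)$ for all sizes up to $1000$. Assuming NP $\neq$ RP, the best factor equals $\Lambda_{d,\tau}+o(\Lambda_d)$ as $d\to\infty$, uniformly in $k$. It is a vanishing fraction of $\Lambda_d$ until strategies contain about $e^{d}$ resources (Corollary~\ref{cor}).

Truncation gains nothing when $k$ is so large that all $d+1$ terms are kept. We give a second, deterministic algorithm that beats $\Lambda_d$ for every $d$ and $k$ (Theorem~\ref{thm:strict}). For fixed $d$ its gain is $\Omega(1/k)$, and the gain of any polynomial-time algorithm must decay polynomially in $k$ unless NP $=$ RP. Table~\ref{tab:summary} collects these results.

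\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||l|l|}
\hline
 & achievable & NP-hard\\
\hline\hline
all $d$ and $k$ & $(1+\epsilon)\Lambda_{d,\tau+C}$ (randomized) & $(1-\epsilon)\Lambda_{d,\tau-C}$, if at least $1$\\
\hline
$k$ fixed, $d$ large & $(\tau+3)^d$ (randomized) & $(\tau-C_0)^d$, if $\tau>C_0$\\
\hline
$d$ fixed, $k$ large & $\Lambda_d-\Omega(1/k)$ & $\Lambda_d-k^{-c}$\\
\hline
\end{tabular}
\caption{Games of size at most $k$ and degree at most $d$. Here $C=C(\epsilon)$, while $C_0$ and $c>0$ are absolute constants. The guarantee of \cite{BFGTV} is $\Lambda_d+\epsilon$ in every row.}
\label{tab:summary}
\end{table}

Finally, for size two, the first NP-hard case, we obtain the factor $\Lambda_{d,2}=(2^d+1)/2$ deterministically (Theorem~\ref{thm:two}). Table~\ref{tab:two} compares it with $\Lambda_d$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
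\begin{tabular}{|c||ccccccc|}
\hline
$d$ & 2&3&4&5&6&7&8\\
\hline\hline
$\Lambda_d$ & 2.84&6.75&19.54&65.92&251.98&1070.21&4981.15\\
\hline
$\Lambda_{d,2}$ & 2.5&4.5&8.5&16.5&32.5&64.5&128.5\\
\hline
\end{tabular}
\caption{The factor of \cite{BFGTV} (rounded up) and the new factor for size two.}
\label{tab:two}
\end{table}

\paragraph*{Further related work.}
For the social cost, the counterpart of $\Lambda_d$ is the Bell number $B_{d+1}$. It arises from independent randomized rounding \cite{MS} and from taxation \cite{PG}, and it is tight \cite{PG}; see \cite{FGP} for weighted games. These bounds do not depend on the size.

For the \emph{largest} congestion, the Lov\'asz Local Lemma gives a factor $O(\log k/\log\log k)$; see \cite{Sri,HS}. A constant factor lost in the congestion is raised to the power $d$ in the potential, so our analysis has to follow all the factorial moments of the congestions. We do so with the distributional Local Lemma of Haeupler, Saha and Srinivasan \cite{HSS}, after cutting resources into unit slots as Shmoys and Tardos \cite{ST} do. Theorem~\ref{thm:strict} uses the rounding scheme of Beck and Fiala \cite{BF} with a deterministic form of the sub-isotropic steps of Bansal \cite{Ban}. The counting argument in Theorem~\ref{thm:two} is that of Kir\'aly, Lau and Singh \cite{KLS}.

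Our reduction uses the partition systems of Feige \cite{Fei}, which were adapted to congestion games in \cite{PG}. Trevisan \cite{Tre} tracked the set sizes in Feige's reduction for \textsc{set cover}. Here we must preserve, with small relative error, events of probability about $1/T!$, using strategies of size only $T!\cdot\mathrm{poly}(T)$.

\section{Preliminaries}

\noindent{\bf Mathematical definitions.}
Let $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $(x)_j=x(x-1)\cdots(x-j+1)$, with $(x)_0=1$. We write $P_\lambda$ for a Poisson variable of mean $\lambda$, and $P=P_1$. The Stirling number $\stirling{q}{j}$ counts the partitions of $[q]$ into $j$ blocks, and $B_q=\sum_j\stirling qj$. Recall that $x^q=\sum_j\stirling qj(x)_j$.

For integers $q,x\ge0$ and $j\ge1$, put
\[
F_q(x):=\sum_{h=1}^xh^q,\qquad
c_{q,j}:=\frac1j\stirling{q+1}{j}=\stirling qj+\frac1j\stirling{q}{j-1}.
\]
The last equality is the Stirling recurrence, and it shows that the two sums in \eqref{eq:Lambda} agree. The numbers $c_{q,j}$ are non-decreasing in $q$. For integers $x\geq 0$,
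\begin{equation}\label{eq:falling}
F_q(x)=\sum_{j=1}^{q+1}c_{q,j}(x)_j,
\end{equation}
since both sides vanish at $0$ and have forward difference $\sum_{j\ge1}\stirling{q+1}{j}(x)_{j-1}=(x+1)^q$. We extend $F_q$ to real $x\ge0$ by \emph{linear interpolation}, which gives a convex function.

We have $\Lambda_{d,t}=0$ for $t\le0$ and $\Lambda_{d,t}=\Lambda_d$ for $t>d$. For fixed $t\ge1$ and $d\to\infty$, the estimate $\stirling{d+1}{j}\sim j^{d+1}/j!$ gives $\Lambda_{d,t}\sim t^d/t!$.

\bigskip
\noindent{\bf The model.}
A game has $n$ players and a set $R$ of $m$ resources. Player $i$ has an explicit non-empty list $S_i\subseteq2^R$ of strategies, each of cardinality at most $k$. The game is \emph{symmetric} if all lists coincide. Resource $r$ has latency $\ell_r(x)=\sum_{q=0}^da_{r,q}x^q$, with rational $a_{r,q}\ge0$. We always assume $d,k\ge1$. A \emph{state} $\state$ selects one strategy per player, and the \emph{congestion} $n_r=n_r(\state)$ is the number of selected strategies containing $r$. Rosenthal's potential is
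\[
\Phi(\state)=\sum_{r}\sum_{h=1}^{n_r}\ell_r(h)=\sum_rf_r(n_r),\qquad\text{where } f_r:=\sum_{q=0}^da_{r,q}F_q .
\]

\noindent{\bf Problem statement.}
\minpot\ asks for a state minimizing $\Phi$. A $\rho$-approximation algorithm runs in polynomial time and returns a state of potential at most $\rho\min\Phi$. For a randomized algorithm, both requirements are in expectation. We denote by $\alpha(d,k)$ the infimum of the factors attained by randomized algorithms on the games above.

\section{Approximating \minpot\ with bounded size}\label{sec:alg}

All three algorithms start from the same relaxation. An \emph{option} is a pair $o=(i,s)$ with $s\in S_i$, and we write $r\in o$ if $r\in s$. Consider
\begin{equation}\label{eq:LP}
\min\ \sum_rf_r(y_r)\quad\text{subject to}\quad y_r=\sum_{o\ni r}x_o\ \ (r\in R),\qquad\sum_{s\in S_i}x_{i,s}=1\ \ (i\in[n]),\qquad x\ge0.
\end{equation}
Each $f_r$ is convex and piecewise linear on $[0,n]$, so this is a linear program of polynomial size. Its value is at most $\min\Phi$. We fix an optimal solution $(x,y)$.

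\subsection{Truncating the sum}

\begin{theorem}\label{thm:upper}
Let $T$ be a positive integer with $\xi:=e(T+1)k/T!\le1$. Then \minpot\ has a randomized $e^{\xi}\Lambda_{d,T}$-approximation algorithm on games of size at most $k$ and degree at most $d$. The value $T=\tau+3$ is always admissible. Moreover, for every $\epsilon>0$ there is $C=C(\epsilon)$ such that the factor $(1+\epsilon)\Lambda_{d,\tau+C}$ is attained for all $d$ and $k$.
\end{theorem}

\begin{proof}
We use the following form of the Local Lemma. It is the usual statement with weights $\mu/(1+\mu)$.

\begin{lemma}[\cite{MT,HSS}]\label{lem:LLL}
Consider finitely many independent random variables, and events each determined by a specified subset of them. Let $\mathcal B$ be a finite family of such events. For an event $E$, let $\Gamma(E)$ consist of the members of $\mathcal B$ sharing a variable with $E$, including $E$ itself if $E\in\mathcal B$. Suppose that $\mu:\mathcal B\to\mathbb R_{>0}$ satisfies
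\[
\Pr[B]\prod_{B'\in\Gamma(B)}(1+\mu(B'))\le\mu(B)\qquad\text{for all }B\in\mathcal B.
\]
Sample all variables and, while some event of $\mathcal B$ holds, resample the variables of one such event. The expected number of resamplings is at most $\sum_B\mu(B)$. Any event $E$ holds at termination with probability at most $\Pr[E]\prod_{B\in\Gamma(E)}(1+\mu(B))$.
\end{lemma}

\emph{Slots.} For each $r$, partition $[0,y_r)$ into intervals $[b_{r,o},b_{r,o}+x_o)$, one for each option $o\ni r$. For $h\in[n]$, the \emph{slot} $(r,h)$ is $[h-1,h)\cap[0,y_r)$. Its length $y_{r,h}$ is at most $1$, and
\begin{equation}\label{eq:slots}
F_q(y_r)=\sum_hh^qy_{r,h}.
\end{equation}
Independently of the others, player $i$ draws one of her options $o$ with probability $x_o$, and then a uniform $u\in[0,x_o)$. For each $r\in o$, she \emph{occupies} the slot of $r$ containing $b_{r,o}+u$. At most $k+1$ ranges of $u$ need to be distinguished, so this is a discrete distribution of polynomial size. If $p_{i,r,h}$ is the probability that $i$ occupies $(r,h)$, then
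\[
\sum_ip_{i,r,h}=y_{r,h}\le1,\qquad\sum_{r,h}p_{i,r,h}\le k.
\]

\emph{Resampling.} For each slot and each set of $T+1$ players, put in $\mathcal B$ the event that they all occupy this slot, unless it has probability zero. The events involving player $i$ have total probability at most
\[
\sum_{r,h}p_{i,r,h}\,\frac{y_{r,h}^T}{T!}\le\frac k{T!}.
\]
Set $\mu(B)=e\Pr[B]$. For each event $E$ determined by at most $T+1$ players,
\begin{equation}\label{eq:distortion}
\prod_{B\in\Gamma(E)}(1+\mu(B))\le\exp\bigl(e(T+1)k/T!\bigr)=e^\xi\le e.
\end{equation}
Thus Lemma~\ref{lem:LLL} applies, and the expected number of resamplings is at most $enk/T!\le n$. An event of $\mathcal B$ that holds is found by counting the occupants of each slot, so $\mathcal B$ need not be listed. We return the strategies held at termination.

\emph{The potential.} Fix $r$, and let $L_h\le T$ be the final number of occupants of $(r,h)$. The quantity $(L_h)_j$ counts ordered tuples of $j$ distinct occupants. A player occupies at most one slot of $r$, so for $g\ne h$ the quantity $L_h(L_g)_j$ counts tuples of $j+1$ distinct players. Applying Lemma~\ref{lem:LLL} and \eqref{eq:distortion} to each tuple gives, for $j\in[T]$,
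\[
\E[(L_h)_j]\le e^\xi y_{r,h}^j\le e^\xi y_{r,h},\qquad
\E[L_h(L_g)_j]\le e^\xi y_{r,h}y_{r,g}^j\le e^\xi y_{r,h}.
\]
Both quantities vanish for $j>T$. Let $q\ge1$. By \eqref{eq:falling} and $\stirling qj\le c_{q,j}$,
\begin{equation}\label{eq:moments}
\E[F_q(L_h)]\le e^\xi\Lambda_{q,T}\,y_{r,h},\qquad
\E[L_hL_g^q]\le e^\xi\Lambda_{q,T}\,y_{r,h}\quad(g\neq h).
\end{equation}
Now order the users of $r$ by their slots. The power mean inequality for $h$ summands gives
\[
F_q(n_r)=\sum_h\sum_{l=1}^{L_h}(L_1+\dots+L_{h-1}+l)^q
\le\sum_hh^{q-1}\Bigl(F_q(L_h)+\sum_{g<h}L_hL_g^q\Bigr).
\]
The bracket has $h$ terms. Hence \eqref{eq:moments} and \eqref{eq:slots} yield $\E[F_q(n_r)]\le e^\xi\Lambda_{q,T}F_q(y_r)$. For $q=0$ the same bound follows from $\E[L_h]\le e^\xi y_{r,h}$. Since $\Lambda_{q,T}\le\Lambda_{d,T}$, summing with coefficients $a_{r,q}$ proves the first claim.

\emph{The choice of $T$.} Recall that $k<(\tau+1)!$. For $T=\tau+3$ and $k\ge2$, we have $\tau\ge2$ and
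\[
\xi\le \frac{e(\tau+4)}{(\tau+2)(\tau+3)}\le \frac e{\tau+1}<1,
\]
while $\xi=5e/24$ for $k=1$. For $T=\tau+C$ with $C\geq 2$, we have $\xi\le2e(\tau+1)!/(T-1)!\le2e/(C-2)!$. This tends to zero as $C$ grows, uniformly in $k$.
\end{proof}

\subsection{A factor below $\Lambda_d$ for every size}

Independent rounding approaches the factor $\Lambda_d$ when a resource receives its load in many tiny fractions. We therefore first round $x$ to multiples of $1/M$. This gains order $1/M$ in each factorial moment beyond the first. If the perturbation of the loads costs only order $k/M^2$, a suitable $M$ leaves a net gain.

\begin{theorem}\label{thm:strict}
On games of size at most $k$ and degree at most $d$, \minpot\ has a deterministic approximation algorithm with factor
\[
\rho=\Lambda_d-\frac{B_{d+1}-\Lambda_d}{160\,kd}<\Lambda_d .
\]
\end{theorem}

\begin{proof}
The first rounding step is provided by the next lemma. For a vector $z$ indexed by options, we write $Z_r=\sum_{o\ni r}z_o$, and similarly for other letters.

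\begin{lemma}\label{lem:round}
Let $z\ge0$ be a rational vector whose sum over the options of each player is an integer. Let $b_r$ and $w_r\ge0$ be rationals. One can find in polynomial time an integer vector $z'\ge0$ with the same player sums, such that $|Z'_r-Z_r|\le4k$ for all $r$ and
\[
\sum_r\bigl(b_r(Z'_r-Z_r)+w_r(Z'_r-Z_r)^2\bigr)\le4\sum_rw_r\min\{k,Z_r\}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
We move a vector $u$, initially equal to $z$, within the box $\lfloor z\rfloor\le u\le\lceil z\rceil$. Put $\phi_o=u_o-\lfloor z_o\rfloor$. An option is \emph{live} if $u_o$ is not an integer, and only live coordinates move. A resource is \emph{locked} if it lies in more than $4k$ live options, and \emph{free} otherwise. We preserve the player sums and the equalities $U_r=Z_r$ for locked $r$. Define
\[
\Psi=\sum_r\bigl(b_r(U_r-Z_r)+w_r(U_r-Z_r)^2+4w_rV_r\bigr),\qquad
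V_r=\begin{cases}\min\{k,Z_r\}&r\text{ locked},\\ \sum_{o\ni r}\phi_o(1-\phi_o)&r\text{ free}.\end{cases}
\]
At the first moment when $r$ is free, it lies in at most $4k$ live options and $U_r=Z_r$. Thus $\sum_{o\ni r}\phi_o(1-\phi_o)\le\min\{k,Z_r\}$ at that moment, and $U_r$ later changes by at most $4k$. In particular, $\Psi$ starts at no more than $4\sum_rw_r\min\{k,Z_r\}$, and freeing a resource does not increase it. It suffices to make $u$ integral without increasing $\Psi$.

Suppose that $p>0$ options are live. At most $p/2$ players own a live option, and at most $p/4$ resources are locked. The admissible directions therefore form a subspace $\mathcal V\subseteq\mathbb R^p$ of dimension at least $p/4$. Let $\chi_r$ be the incidence vector of the live options containing $r$. Put $W=\sum_{r\text{ free}}w_r\chi_r\chi_r^{\top}$, and let $\Delta$ be the diagonal part of $W$. With the set of locked resources held fixed, $\Psi$ is quadratic along $v\in\mathcal V$, with leading coefficient $v^\top(W-4\Delta)v$.

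This coefficient is non-positive for some non-zero $v\in\mathcal V$. Indeed, if $\Delta$ is invertible, then $\Delta^{-1/2}W\Delta^{-1/2}$ is positive semidefinite with trace $p$. Its quadratic form is thus at most $4$ on some vector of an orthonormal basis of $\Delta^{1/2}\mathcal V$. If $\Delta$ is singular, apply this argument to $W+\epsilon I$, normalize $v$, and take a limit point as $\epsilon\to0$.

Along such a direction $\Psi$ is concave. At one endpoint of the feasible segment, $\Psi$ is no larger than its current value and one more coordinate is integral. We move there and repeat.

An integer vector $v$ as above is found by symmetric Gaussian elimination on the form restricted to $\mathcal V$. It depends only on the live options and on $w$, so it has polynomial bit length. Each step multiplies a common denominator of $u$ by one entry of $v$. The running time is therefore polynomial.
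\end{proof}

Set $M=40kd$ and $z=Mx$. Given $z'$ from Lemma~\ref{lem:round}, let each player independently choose her option $o$ with probability $z'_o/M$. Equivalently, she owns $M$ tokens, $z'_o$ of which are marked $o$, and picks one uniformly. Exactly $Z'_r$ tokens are marked with an option containing $r$. Counting ordered tuples of tokens and using the AM--GM inequality, we get
\[
\E[(n_r)_j]\le M^{-j}(Z'_r)_j\le M^{-j}g_j(Z'_r),
\]
where $g_1(u)=u$ and $g_j(u)=\bigl((u-\frac{j-1}2)_+\bigr)^j$ for $j\ge2$. For $Z,Z'\ge0$ with $|Z'-Z|\le4k$, Taylor's theorem gives
\[
g_j(Z')\le g_j(Z)+g_j'(Z)(Z'-Z)+\binom j2(Z+4k)^{j-2}(Z'-Z)^2 .
\]
Accordingly, we invoke the lemma with
\[
b_r=\sum_{q,j}a_{r,q}c_{q,j}M^{-j}g_j'(Z_r),\qquad
w_r=\sum_{q,j}a_{r,q}c_{q,j}M^{-j}\binom j2(Z_r+4k)^{j-2}.
\]
By \eqref{eq:falling}, we obtain $\E[\Phi]\le\sum_{r,q}a_{r,q}\sum_jc_{q,j}A_j(y_r)$, where
\[
A_j(y):=M^{-j}\bigl(g_j(My)+2j(j-1)(My+4k)^{j-2}\min\{k,My\}\bigr).
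\]
For $j\in[d+1]$, let $\theta_j=(j-1)/(4M)\le1/160$. Since $\sum_jjc_{d,j}=B_{d+1}$, we have $\rho=\sum_jc_{d,j}(1-\theta_j)$. In particular $\frac89\Lambda_d\le\rho<\Lambda_d$. The following estimates are proved in the Appendix.

\begin{lemma}\label{lem:estimates}
(i) For $j\in[d+1]$, we have $A_j(y)\le(1-\theta_j)y$ if $0\le y\le1$, and $A_j(y)\le y^j-\theta_j$ if $y\ge1$.
(ii) For integers $q\ge1$ and $y\ge2$, we have $\sum_jc_{q,j}y^j\le\frac89\Lambda_qF_q(y)$.
\end{lemma}

We claim that $\sum_jc_{q,j}A_j(y)\le\rho F_q(y)$ for all $q\le d$ and $y\ge0$. This is immediate for $q=0$. For $y\le1$ it follows from (i), because $F_q(y)=y$. For $q\ge1$ and $y\ge1$, the left side is at most the convex function $\sum_jc_{q,j}(y^j-\theta_j)$. This function is at most $\rho F_q(y)$ at $y=1$ and, by (ii), at every larger integer. As $F_q$ is linear between consecutive integers, the claim follows.

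Thus $\E[\Phi]\le\rho\sum_rf_r(y_r)$. Each $n_r$ is a sum of independent Bernoulli variables, whose distribution can be computed by dynamic programming. The method of conditional expectations now gives a state of potential at most $\E[\Phi]$.
\end{proof}

\begin{remark}
For $d=1$, the order $1/k$ of the gain is optimal relative to \eqref{eq:LP}, by the standard affine plane example. Let $k$ be prime, let $R=\mathbb Z_k^2$ with all latencies equal to $x$, and let player $i\in\mathbb Z_k$ choose a line of slope $i$. The relaxation has value $k^2$. Any two selected lines meet exactly once, so every state has potential $k^2+\binom k2$. The ratio is $\frac32-\frac1{2k}$.
\end{remark}

\subsection{Games of size two}

\begin{theorem}\label{thm:two}
On games of size at most two and degree at most $d$, \minpot\ has a deterministic approximation algorithm with factor $\rho=(2^d+1)/2$.
\end{theorem}

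\begin{proof}
We first show that, for every integer $b\ge0$,
\begin{equation}\label{eq:release}
\frac b{b+1}f_r(b+1)\le\rho f_r(b).
\end{equation}
This is trivial for $b=0$. For $b\ge1$, consider the ratio $bF_q(b+1)/((b+1)F_q(b))$. It equals $1$ for $q=0$, and $(b+2)/(b+1)\le3/2$ for $q=1$. For $q\ge2$, put $u=1+1/b\in(1,2]$. Since $F_q(b)\ge b^q$, the ratio is at most $u^{-1}+u^{q-1}\le\frac12+2^{q-1}$. This proves \eqref{eq:release}.

We now modify $(x,y)$, never changing a coordinate of $x$ that equals $0$ or $1$. The other options are called live. Initially, resource $r$ is charged $\rho f_r(y_r)$. As soon as $y_r$ is an integer $b$ and at most $b+1$ options of positive value contain $r$, we \emph{release} $r$. From then on, it is charged $y_rf_r(b+1)/(b+1)$. By \eqref{eq:release}, a release does not increase the total charge. Afterwards $y_r$ stays in $[0,b+1]$, where the new charge is at least $f_r(y_r)$ by convexity. It thus suffices to make $x$ integral without increasing the total charge.

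Perform all possible releases, and call $r$ \emph{tight} if it is unreleased and $y_r$ is an integer. For tight $r$, the sum of $1-x_o$ over the live options $o\ni r$ is at least $2$. Suppose that $p>0$ options are live. Consider the homogeneous equations on $\mathbb R^p$ requiring a direction to preserve each tight load and the sum of each player with a live option.

Let each live option give $x_o$ to its owner and $(1-x_o)/2$ to each of its tight resources. Every equation receives at least $1$, and every option gives at most $1$. So there are at most $p$ equations. If there are exactly $p$, then every live option contains two tight resources, and the resource equations add up to twice the sum of the player equations. In either case there is a non-zero solution.

Along this direction and its opposite, the total charge is linear until a live coordinate becomes integral or another unreleased load reaches an integer. We move to such a point without increasing the charge. A tight resource remains tight until it is released, so there are at most $m+\sum_i|S_i|$ steps. Bit lengths remain polynomial as in Lemma~\ref{lem:round}.
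\end{proof}

\section{Inapproximability of \minpot\ with bounded size}\label{sec:hard}

\begin{theorem}\label{thm:lower}
Consider symmetric games of size at most $k$ in which every latency is $x^d$.
\begin{itemize}
\item[(a)] For every $\epsilon\in(0,1)$ there is $C=C(\epsilon)$ such that, for all $d$ and $k$ with $(1-\epsilon)\Lambda_{d,\tau-C}\ge1$, approximating \minpot\ within $(1-\epsilon)\Lambda_{d,\tau-C}$ is NP-hard.
\item[(b)] There is an absolute constant $c>0$ such that, for every $d$ and all sufficiently large $k$, approximating \minpot\ within $\Lambda_d-k^{-c}$ is NP-hard.
\end{itemize}
\end{theorem}

\begin{proof}
Both parts follow from one gap problem, which does not involve the latencies. For an integer $t\ge0$, let $\psi_t(\lambda)=\E[(P_\lambda-t)_+]$.

\begin{lemma}\label{lem:gap}
There is an absolute integer constant $c_1\geq1$ with the following property. Fix integers $T\ge1$ and $1/\eta\ge2$. Given a symmetric game of size at most $T!\,(T/\eta)^{c_1}$, it is NP-hard to distinguish between the following cases.
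\begin{itemize}
\item[] \textsc{Yes}: some state has $n_r=1$ for every resource $r$.
\item[] \textsc{No}: every state has $\frac1m\sum_r(n_r-t)_+\ge(1-6\eta)\psi_t(1)$ for all $t\in\{0,\dots,T-1\}$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Set
\[
D=T/\eta,\qquad\zeta=\frac1{3D^3},\qquad\delta=\frac1{(6D^5)^2},\qquad\mu=\frac1{3\,T!}.
\]
Let $0\le t<T$. Since $\psi_t'(\lambda)=\Pr[P_\lambda\ge t]$, the function $\psi_t$ is convex and non-decreasing. Also $\psi_t(0)=0$ and $\psi_t(1)\ge\Pr[P=T]\ge\mu$. Moreover,
\begin{equation}\label{eq:slope}
\psi_t'(1)=\sum_{i\ge1}(t+i)\Pr[P=t+i]\le T\sum_{i\ge1}i\Pr[P=t+i]=T\psi_t(1).
\end{equation}
We need the following comparison with a Poisson variable, proved in the Appendix. Its additive error is a small fraction of $1/T!$, although $\zeta$ is only polynomially small.

\begin{lemma}\label{lem:poisson}
Let $X$ be a sum of finitely many independent, bounded, non-negative integer variables $X_\beta$, and let $\lambda=\E[X]$. Suppose that $\lambda\ge D$, or that $\Pr[X_\beta>0]\le\zeta$ for all $\beta$. Then, for $0\le t<T$,
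\[
\E[(X-t)_+]\ge(1-\eta)\,\psi_t\bigl((\lambda-1/D)_+\bigr)-\eta\mu .
\]
\end{lemma}

\emph{The source problem.} An instance of \textsc{label cover} consists of a biregular bipartite graph with sides $U$ and $V$, alphabets $\Sigma_U$ and $\Sigma_V$, and a map $\pi_{uv}:\Sigma_U\to\Sigma_V$ for each edge. A labeling satisfies the edge $uv$ if $\pi_{uv}$ sends the label of $u$ to that of $v$. Parallel repetition \cite{Raz} of Feige's regular instances \cite{Fei} gives the following statement, with an absolute constant $c_0$. For every fixed $\delta\in(0,1/2]$, it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies at most a $\delta$ fraction of the edges, even when both degrees and both alphabet sizes are at most $Q=\lfloor\delta^{-c_0}\rfloor$.

Let $h$ be the degree of the vertices of $V$. For each $v\in V$, fix a bijection $\iota_v$ from its neighbors to $\mathbb Z_h$.

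\emph{A small partition system.} A \emph{table} is a map $N:\Sigma_V\times\mathbb Z_h\to\mathbb Z_{\ge0}$. For $\omega:\Sigma_V\to\mathbb Z_h$, define
\[
Y_t(N,\omega)=\frac1h\sum_{j\in\mathbb Z_h}\Bigl(\sum_{\beta\in\Sigma_V}N(\beta,j-\omega(\beta))-t\Bigr)_+,
\]
and let $\bar Y_t(N)$ be its mean over a uniformly random $\omega$. Put $K=12\,T!\,T^2Q^3/\eta^3$. We claim that there are maps $\omega_1,\dots,\omega_K$ with
\begin{equation}\label{eq:sample}
\frac1K\sum_{l=1}^KY_t(N,\omega_l)\ge(1-\eta)\bar Y_t(N)-\eta\mu\qquad\text{for all tables $N$ and all $t<T$.}
\end{equation}
Draw the maps independently and uniformly. First suppose that all entries of $N$ are at most $T$, so that $Y_t\in[0,QT]$. If $\bar Y_t(N)\le\eta\mu$, the inequality is trivial. Otherwise, by the Chernoff bound, it fails with probability at most
\[
\exp\bigl(-\eta^3\mu K/(2QT)\bigr)=\exp(-2TQ^2).
\]
There are at most $T(T+1)^{Q^2}<\exp(2TQ^2)$ such pairs $(N,t)$, so some choice of maps works for all of them. It can be found by exhaustive search, as all parameters are constants.

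For an arbitrary table and $t<T$, we have
\[
Y_t(N,\omega)=Y_t(\min\{N,T\},\omega)+\frac1h\sum_{\beta,j}(N(\beta,j)-T)_+ .
\]
The last term is non-negative and independent of $\omega$. Hence \eqref{eq:sample} holds for all tables.

\emph{The game.} There are $|U|$ players, and $R=V\times[K]\times\mathbb Z_h$. For each $u\in U$ and $\sigma\in\Sigma_U$, every player has the strategy
\[
s_{u,\sigma}=\bigl\{\bigl(v,\,l,\,\iota_v(u)+\omega_l(\pi_{uv}(\sigma))\bigr):\ v\text{ adjacent to }u,\ l\in[K]\bigr\}.
\]
The size is at most $KQ$. Since $D\ge2$ and $Q\le(6D^5)^{2c_0}$, this is at most $T!\,D^{c_1}$ for an absolute constant $c_1$.

\emph{Completeness.} Suppose that labels $\sigma_u$ and $\beta_v$ satisfy all edges. Assign one player to each strategy $s_{u,\sigma_u}$. The resource $(v,l,j)$ is then used exactly once, by the player of the neighbor $u$ with $\iota_v(u)=j-\omega_l(\beta_v)$.

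\emph{Soundness.} Suppose that no labeling satisfies more than a $\delta$ fraction of the edges. Fix a state, and a name $(u,\sigma)$ for the strategy of each player. We say that this player \emph{sits at} $u$ with label $\sigma$. Let $N_v(\beta,j)$ count the players sitting at $u=\iota_v^{-1}(j)$ with a label in $\pi_{uv}^{-1}(\beta)$. The congestion of $(v,l,j)$ is $\sum_\beta N_v(\beta,j-\omega_l(\beta))$. Writing $\E_v$ for the average over $V$, we get from \eqref{eq:sample}
\begin{equation}\label{eq:average}
\frac1m\sum_r(n_r-t)_+\ge(1-\eta)\E_v[\bar Y_t(N_v)]-\eta\mu.
\end{equation}
Define
\[
\lambda_v=\frac1h\sum_{\beta,j}N_v(\beta,j),\qquad q_v=\max_\beta\frac{|\{j:N_v(\beta,j)>0\}|}h .
\]
On average one player sits at a vertex of $U$. By biregularity, $\E_v[\lambda_v]=1$.

We next bound $q_v$. Label each $v$ with a maximizing $\beta$. Label each $u$ with the label of a uniformly random player sitting there, or arbitrarily if there is none. At most a $\sqrt\delta$ fraction of the edges meet a vertex of $U$ with more than $1/\sqrt\delta$ players. Every other edge counted in $q_v$ is satisfied with probability at least $\sqrt\delta$. Thus $\sqrt\delta\,(\E_v[q_v]-\sqrt\delta)\le\delta$, that is, $\E_v[q_v]\le2\sqrt\delta$. By Markov's inequality, the fraction of vertices with $q_v>\zeta$ is at most $2\sqrt\delta/\zeta=D^{-2}$.

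Put $\lambda'_v=0$ if both $q_v>\zeta$ and $\lambda_v<D$, and $\lambda'_v=(\lambda_v-1/D)_+$ otherwise. Then
\[
\E_v[\lambda'_v]\ge1-1/D-D\cdot D^{-2}=1-2\eta/T.
\]
For fixed $j$ and uniform $\omega$, the variables $N_v(\beta,j-\omega(\beta))$ are independent. Their total mean is $\lambda_v$, and each is positive with probability at most $q_v$. Therefore
\[
\bar Y_t(N_v)\ge(1-\eta)\psi_t(\lambda'_v)-\eta\mu ,
\]
trivially if $\lambda'_v=0$, and by Lemma~\ref{lem:poisson} otherwise. Using the tangent to $\psi_t$ at $1$ and \eqref{eq:slope}, we have
\[
\E_v[\psi_t(\lambda'_v)]\ge\psi_t(1)-\frac{2\eta}T\psi'_t(1)\ge(1-2\eta)\psi_t(1).
\]
The right side of \eqref{eq:average} is thus at least $(1-\eta)^2(1-2\eta)\psi_t(1)-2\eta\mu\ge(1-6\eta)\psi_t(1)$.
\end{proof}

Give every resource the latency $x^d$. In the \textsc{Yes} case, some state has potential $m$. For the \textsc{No} case, consider
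\[
G(x)=\sum_{t=0}^{T-1}\bigl((t+1)^d-t^d\bigr)(x-t)_+=\sum_{i=1}^x\min\{i,T\}^d .
\]
We have $0\le G\le F_d$, and $G=F_d$ on $\{0,\dots,T\}$. Also $\E[(P)_j\mathbf 1_{P\le T}]=\Pr[P\le T-j]$. By \eqref{eq:falling}, every state satisfies
\begin{equation}\label{eq:gap}
\frac{\Phi}m\ge(1-6\eta)\E[G(P)]\ge(1-6\eta)\sum_jc_{d,j}\Pr[P\le T-j],
\end{equation}
provided that $\eta\le1/6$.

For (a), fix $\eta<\epsilon/7$ with $1/\eta$ an integer. Choose integers $C_1\ge c_1$ and $C_2\geq 0$ with $(C_1-c_1)!\ge\eta^{-c_1}$ and $\Pr[P>C_2]\le\eta$. Let $C=C_1+C_2$ and $T=\tau-C_1$. The hypothesis of (a) gives $T\ge1$. The size is at most
\[
T!\,T^{c_1}(C_1-c_1)!\le(T+C_1)!=\tau!\le k.
\]
Keeping only the terms $j\le T-C_2$ in \eqref{eq:gap} gives a gap of at least $(1-7\eta)\Lambda_{d,\tau-C}>(1-\epsilon)\Lambda_{d,\tau-C}$.

For (b), choose $T$ with $T!\le\sqrt k<(T+1)!$, and let $1/\eta=\lceil k^{1/(4c_1)}\rceil$. Since $T=O(\log k)$, the size is at most $k^{3/4}(2T)^{c_1}\le k$ for large $k$. For $j\le d+1$ and large $k$,
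\[
\Pr[P>T-j]\le\Pr[P\ge T-d]\le\frac1{(T-d)!}\le\frac{(T+1)^{d+1}}{\sqrt k}.
\]
The gap in \eqref{eq:gap} is therefore $\Lambda_d-O_d(k^{-1/(4c_1)})$, and $c=1/(5c_1)$ works.
\end{proof}

\section{Characterization of the best approximation factor}

\begin{corollary}\label{cor}
Assume NP $\ne$ RP.
\begin{itemize}
\item[(a)] As $d\to\infty$, we have $\alpha(d,k)=\Lambda_{d,\tau(k)}+o(\Lambda_d)$, uniformly in $k$. For fixed $\epsilon\in(0,1)$, the ratio $\alpha(d,k)/\Lambda_d$ tends to $0$ if $k\le e^{(1-\epsilon)d}$, and to $1$ if $k\ge e^{(1+\epsilon)d}$.
\item[(b)] There is an absolute constant $C_0$ such that $\tau-C_0\le\alpha(d,k)^{1/d}\le\tau+3$ for every $k$ and all sufficiently large $d$.
\item[(c)] For fixed $d$ and $k\to\infty$, we have $\Lambda_d-\alpha(d,k)=k^{-\Theta(1)}$.
\end{itemize}
The same statements hold for symmetric games.
\end{corollary}

\begin{proof}
Suppose that a randomized algorithm has a factor below the gap in \eqref{eq:gap}. By Markov's inequality, it would certify \textsc{Yes} instances in polynomial time with constant probability, giving NP $=$ RP. Thus Theorems~\ref{thm:upper} and~\ref{thm:lower}, together with $\alpha\ge1$, give
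\begin{equation}\label{eq:sandwich}
(1-\epsilon)\Lambda_{d,\tau-C(\epsilon)}\le\alpha(d,k)\le(1+\epsilon)\Lambda_{d,\tau+C(\epsilon)}\qquad\text{for all }d,k.
\end{equation}

Let $K_d$ be the number of blocks of a uniformly random partition of $[d]$. By Harper's theorem \cite{Har} (see also \cite[Chapter IX]{FS}), $K_d$ is asymptotically normal, with mean $\sim d/\ln d$ and variance $\sim d/\ln^2d$. The second expression for $c_{d,j}$ gives
\[
0\le\frac{\Lambda_{d,t}}{B_d}-\Pr[K_d\le t]\le\E\Bigl[\frac1{K_d+1}\Bigr]=o(1).
\]
Hence $\Lambda_{d,t}/\Lambda_d=\Pr[K_d\le t]+o(1)$, uniformly in $t$. The limit law is continuous and the variance diverges, so shifting $t$ by a constant changes this probability by $o(1)$, again uniformly. Letting $d\to\infty$ and then $\epsilon\to0$ in \eqref{eq:sandwich} proves the first part of (a). The second part follows from $\tau(k)\sim\ln k/\ln\ln k$ and the concentration of $K_d$.

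For (b), use $\Lambda_{d,t}\sim t^d/t!$, once in \eqref{eq:sandwich} with $\epsilon=1/2$ and $C_0=C(1/2)+1$, and once in Theorem~\ref{thm:upper} with $T=\tau+3$. Part (c) follows from Theorems~\ref{thm:strict} and~\ref{thm:lower}(b). All the hard instances used are symmetric.
\end{proof}

\section{Conclusion}

For polynomial latencies, the size of a game governs how many terms of $\Lambda_d$ an algorithm has to pay. We located this number of terms up to an additive constant, allowing a factor $1\pm\epsilon$, simultaneously for all degrees. We also showed that symmetry does not change the picture.

Our bounds do not give the exact value of $\alpha(d,k)$ for a given small size such as $k=2$. For fixed $d$, they leave open the exponent in $\Lambda_d-\alpha(d,k)=k^{-\Theta(1)}$. It would also be useful to have a deterministic version of Theorem~\ref{thm:upper}.

\begin{thebibliography}{99}
\small
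\bibitem{Ban} N. Bansal. On a generalization of iterated and randomized rounding. In \emph{Proc. STOC}, 2019.
\bibitem{BF} J. Beck and T. Fiala. ``Integer-making'' theorems. \emph{Discrete Applied Mathematics}, 3, 1981.
\bibitem{BFGTV} V. Bil\`o, A. Fanelli, L. Gourv\`es, C. Tsoufis and C. Vinci. Minimizing Rosenthal's potential in monotone congestion games. arXiv:2408.11489, 2024.
\bibitem{FPT} A. Fabrikant, C. Papadimitriou and K. Talwar. The complexity of pure Nash equilibria. In \emph{Proc. STOC}, 2004.
\bibitem{Fei} U. Feige. A threshold of $\ln n$ for approximating set cover. \emph{Journal of the ACM}, 45(4), 1998.
\bibitem{FGP} M. Fischer, M. Gairing and D. Paccagnan. Fair interventions in weighted congestion games. arXiv:2311.16760, 2023.
\bibitem{FS} P. Flajolet and R. Sedgewick. \emph{Analytic Combinatorics}. Cambridge University Press, 2009.
\bibitem{HSS} B. Haeupler, B. Saha and A. Srinivasan. New constructive aspects of the Lov\'asz Local Lemma. \emph{Journal of the ACM}, 58(6), 2011.
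\bibitem{Har} L. H. Harper. Stirling behavior is asymptotically normal. \emph{Annals of Mathematical Statistics}, 38, 1967.
\bibitem{HS} D. G. Harris and A. Srinivasan. The Moser--Tardos framework with partial resampling. \emph{Journal of the ACM}, 66(5), 2019.
\bibitem{KLS} T. Kir\'aly, L. C. Lau and M. Singh. Degree bounded matroids and submodular flows. \emph{Combinatorica}, 32, 2012.
\bibitem{KS} P. Kleer and G. Sch\"afer. Computation and efficiency of potential function minimizers of combinatorial congestion games. \emph{Mathematical Programming}, 190, 2021.
\bibitem{MS} K. Makarychev and M. Sviridenko. Solving optimization problems with diseconomies of scale via decoupling. \emph{Journal of the ACM}, 65(6), 2018.
\bibitem{MT} R. A. Moser and G. Tardos. A constructive proof of the general Lov\'asz Local Lemma. \emph{Journal of the ACM}, 57(2), 2010.
\bibitem{PG} D. Paccagnan and M. Gairing. In congestion games, taxes achieve optimal approximation. \emph{Operations Research}, 72:966--982, 2024.
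\bibitem{Raz} R. Raz. A parallel repetition theorem. \emph{SIAM Journal on Computing}, 27(3), 1998.
\bibitem{Ros} R. W. Rosenthal. A class of games possessing pure-strategy Nash equilibria. \emph{International Journal of Game Theory}, 2, 1973.
\bibitem{ST} D. B. Shmoys and \'E. Tardos. An approximation algorithm for the generalized assignment problem. \emph{Mathematical Programming}, 62, 1993.
\bibitem{Sri} A. Srinivasan. An extension of the Lov\'asz Local Lemma, and its applications to integer programming. \emph{SIAM Journal on Computing}, 36(3), 2006.
\bibitem{Tre} L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. In \emph{Proc. STOC}, 2001.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Missing proofs of Section~\ref{sec:alg}}

\begin{proof}[Proof of Lemma~\ref{lem:estimates}]
(i) We have $A_1(y)=y$ and $\theta_1=0$. So let $2\le j\le d+1$, and put $Z=My$.

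Suppose that $y\ge1/2$. Then $Z\ge20kd$ and $(1+4k/Z)^{j-2}\le e^{1/5}<5/4$. Since $j\le2d$,
\[
2j(j-1)(Z+4k)^{j-2}k\le5kd(j-1)Z^{j-2}\le\frac{j-1}4Z^{j-1}.
\]
Together with $g_j(Z)\le Z^j-\frac{j-1}2Z^{j-1}$, this gives $A_j(y)\le y^{j-1}(y-\theta_j)$. The last expression is at most $(1-\theta_j)y$ for $y\in[1/2,1]$, and at most $y^j-\theta_j$ for $y\ge1$.

Suppose that $y\le1/2$. Then $y+4k/M\le3/5$. The sequence $j(j-1)(3/5)^{j-2}$ attains its maximum $108/25<5$ at $j\in\{4,5\}$. Therefore
\[
A_j(y)\le y^j+2j(j-1)(3/5)^{j-2}\,\frac yM\le\frac y2+\frac{10y}M\le\frac{3y}4\le(1-\theta_j)y.
\]

(ii) For $q=1$, we have $\sum_jc_{1,j}y^j/F_1(y)=(y+2)/(y+1)\le\frac43=\frac89\Lambda_1$.

Let $q\ge2$. The trapezoid bound for the convex function $x^q$, also used in \cite{BFGTV}, gives $F_q(y)\ge\frac{y^{q+1}}{q+1}+\frac{y^q}2$. In addition, $c_{q,q+1}=\frac1{q+1}$ and $F_q(y)\ge y^q\ge2y^j$ for $j<q$. Hence
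\[
\frac{\sum_jc_{q,j}y^j}{F_q(y)}\le1+\Bigl(c_{q,q}-\frac12\Bigr)+\frac12\sum_{j<q}c_{q,j}\le\frac{1+c_{q,q}+\Lambda_q}2 .
\]
For $q=2$, the middle expression equals $\frac52<\frac89\cdot\frac{17}6=\frac89\Lambda_2$. For $q\ge3$, we have $1+c_{q,q}=\frac{q+3}2\le\frac{2^q-1}2=c_{q,2}$. Thus $\Lambda_q\ge1+c_{q,2}+c_{q,q}\ge2(1+c_{q,q})$, and the right side is at most $\frac34\Lambda_q$.
\end{proof}

\subsection{Missing proofs of Section~\ref{sec:hard}}

\begin{proof}[Proof of Lemma~\ref{lem:poisson}]
Let $\lambda'=(\lambda-1/D)_+$. If $\lambda\ge D$, then
\[
\E[(X-t)_+]\ge\lambda-T\ge(1-\eta)\lambda\ge(1-\eta)\psi_t(\lambda').
\]
So assume that $\lambda<D$ and $\Pr[X_\beta>0]\le\zeta$ for all $\beta$.

We first reduce to Bernoulli variables. Suppose that the largest value of some $X_\beta$ is $b\ge2$. Write $X_\beta=X'+I$, with $X'=\min\{X_\beta,b-1\}$ and $I=\mathbf 1_{X_\beta=b}$. Conditionally on the other variables, $(X-t)_+$ is a convex function $\varphi$ of $X_\beta$, and
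\[
\varphi(X'+I)=\varphi(X')+I\,\bigl(\varphi(X'+1)-\varphi(X')\bigr).
\]
When $I=1$, the difference in brackets takes its largest value. Replacing $I$ by an independent copy therefore does not increase the expectation. The replacement preserves $\lambda$, and each new summand is positive with probability at most $\zeta$. Repeating it, we may assume that $X$ is a sum of independent Bernoulli variables with means $p_i\le\zeta$.

Give each of them an independent exponential clock of rate $p_i$. Since $1-e^{-p_i}\le p_i$, the variable $X$ stochastically dominates the number of clocks that have rung by time $1$. Let $J=3D^2$. While fewer than $J$ clocks have rung, the remaining ones have total rate at least $(\lambda-J\zeta)_+=\lambda'$. Comparing waiting times with a Poisson process of rate $\lambda'$ gives $\Pr[X\ge x]\ge\Pr[P_{\lambda'}\ge x]$ for every integer $x\le J$. Summing over $t<x\le J$, we obtain
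\[
\E[(X-t)_+]\ge\psi_t(\lambda')-\E[(P_{\lambda'}-J)_+].
\]
Finally, $(x-J)_+\le\binom x{J+1}$ for integers $x\ge0$. Since $D\ge\max\{2,T,1/\eta\}$ and $J+1\ge T+3$,
\[
\E[(P_{\lambda'}-J)_+]\le\frac{D^{J+1}}{(J+1)!}\le\Bigl(\frac{eD}{J+1}\Bigr)^{J+1}\le D^{-(T+3)}\le\frac{\eta}{4\,T!}\le\eta\mu .\qedhere
\]
\end{proof}

\end{document}
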